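# Approximate Minimum Degree Orderings in Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum degree algorithm chooses each pivot after seeing the fill created by all earlier pivots. The nearly-linear time approximation of Fahrbach, Miller, Peng, Sawlani, Wang, and Xu (FOCS 2018) likewise takes $n$ dependent steps. We ask how much of this dependence is necessary.

For every fixed $\epsilon>0$, we give a randomized parallel algorithm with nearly-linear work and polylogarithmic depth. With high probability, every pivot in its ordering has fill degree at most $(2+\epsilon)\mu+3$, where $\mu$ is the minimum fill degree at that step. A variant improves the factor to $1+\epsilon$ when simplicial vertices are left out of the minimum. In both cases, the height of the elimination tree is within a polylogarithmic factor of the size of the largest front.

We also show that no factor below $3/2$ admits such shallow orderings on all graphs, and that achieving the factor $1+n^{-\gamma}$ is P-hard for every fixed $\gamma>0$.

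## 1 Introduction

Sparse Cholesky factorization begins by ordering the variables, and the minimum degree heuristic is a standard way to do so [GL89]. It repeatedly takes a vertex of smallest degree, turns its neighborhood into a clique, and deletes it. An exact ordering can be computed in $O(nm)$ time, and the strong exponential time hypothesis rules out $O(nm^{1-\theta})$ time [CFF21]. Fahrbach et al. [FMP+18] introduced *approximate greedy* orderings, in which each pivot is within a given factor of the current minimum degree. They achieved the factor $1+\epsilon$ in $O(m\log^5 n\,\epsilon^{-2})$ time.

Their main obstacle is adaptivity: each of the $n$ pivots depends on estimates made after the previous one. This suggests a question about the orderings themselves. Does being approximately greedy at every step force a long sequence of dependent decisions?

It appears to, because the constraint is global. If the degree of one vertex falls sharply, then nearly every pivot elsewhere in the graph becomes illegal. Eliminating that vertex may cause the same event again. Parallel implementations eliminate independent sets of pivots [CGT99, CBD25], but we know of no sublinear depth bound for any constant approximation factor. We show that polylogarithmically many rounds suffice.

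**Main Results.** For an elimination ordering, let $d_i$ be the fill degree of the $i$-th pivot, and let $\mu_i$ be the minimum fill degree just before that pivot is eliminated. The *width* of the ordering is $\Delta=\max_i d_i$. Its *height* is the height of its elimination forest, which is always at least $\Delta+1$.

**Theorem 1.1.** *Let $G$ have $n$ vertices and at most $m\ge n$ edges, and let $1/n\le\epsilon\le1$. There is a randomized CRCW PRAM algorithm with $O(m\log^5 n\,\epsilon^{-4})$ work and $O(\log^5 n\,\epsilon^{-2})$ depth that, with high probability, outputs an ordering satisfying*
$$d_i\le(2+\epsilon)\mu_i+3\qquad\text{for all } i,$$
*with $d_i=0$ whenever $\mu_i=0$. The ordering has height $O((\Delta+1)\log^3 n\,\epsilon^{-2})$.*

Taking $\epsilon=1/2$ gives $d_i\le5\mu_i$, so the output is a $5$-approximate greedy ordering in the exact sense of [FMP+18].

The factor two comes from simplicial vertices, whose elimination creates no fill. Let $\nu_i$ be the minimum fill degree of a non-simplicial vertex at step $i$, or $\infty$ if there is none.

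**Theorem 1.2.** *With the same assumptions, work, depth, and height bound, we can compute with high probability an ordering satisfying*
$$d_i\le(1+\epsilon)\min\Big\{\nu_i,\ \max_{j\le i}\mu_j\Big\}+3\qquad\text{for all } i.$$

Some relaxation of the greedy rule is necessary for both the height and the depth.

**Theorem 1.3.**

1. *For every $1\le c<3/2$ and $A\ge0$, there are arbitrarily large graphs on which every ordering with $d_i\le c\mu_i+A$ has width $O_{c,A}(1)$ and height $n/2-O_{c,A}(1)$ or more. If $A=0$, this holds for every $1\le c<2$.*
2. *For every fixed $\gamma>0$, finding an ordering with $d_i\le(1+n^{-\gamma})\mu_i$ is P-hard.*

We do not close the gap between $3/2$ and $2$. As in [FMP+18], the guarantees concern the greedy rule, and do not imply an approximation to the minimum total fill.

**Techniques.** We raise a lower bound on the minimum degree in phases. A vertex that first falls below the bound is simplicial. We *park* it instead of eliminating it, and it continues to support the degrees of its neighbors. This lets us contract the low-degree part of the graph in parallel without violating the greedy rule. We then remove the parked vertices in an order that lets us eliminate an endangered neighbor just before its degree becomes too small.

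Degrees are estimated with Cohen's sketches [Coh97] on the component graph, as in [FMP+18]. We need estimates only $O(\log^2 n\,\epsilon^{-2})$ times, so each estimate can use a fresh sketch. No decorrelation is needed.

**Organization.** Section 2 fixes notation and discusses earlier work, and Section 3 outlines the algorithm. Section 4 derives Theorems 1.1 and 1.2 from the guarantees of one phase. Sections 5 and 6 analyze the two halves of a phase. Section 7 proves Theorem 1.3.

## 2 Preliminaries

"With high probability" means with probability at least $1-n^{-c}$ for any desired constant $c$.

### 2.1 Fill Graphs and Elimination Orderings

At any time, each vertex is either *eliminated* or *remaining*. Two remaining vertices are adjacent in the *fill graph* if $G$ contains a path between them whose interior vertices are all eliminated [RTL76]. Unless stated otherwise, adjacency, $N(v)$, $N[v]=N(v)\cup\{v\}$, and $\deg(v)$ refer to the current fill graph.

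Eliminating $v$ replaces $N[u]$ by $(N[u]\cup N[v])\setminus\{v\}$ for each $u\in N(v)$, and changes no other neighborhood. In particular, a degree falls by at most one per eliminated neighbor. A vertex is *simplicial* if its neighborhood is a clique.

A *chain* is a sequence of pivots in which each is a neighbor of its predecessor at the time the predecessor is eliminated. The height of the elimination forest is the maximum number of vertices in a chain [Liu90].

### 2.2 Parallel Access to Fill Graphs

We never construct the fill graph. It is the union of the following *generating cliques*, whose total size is $O(m)$:

- each remaining vertex;
- each edge of $G$ with both endpoints remaining;
- the set of remaining $G$-neighbors of each connected component of eliminated vertices.

A *pass* is a constant number of sorts, prefix computations, and connected component computations on $O(m)$ items. It takes $O(m\log n)$ work and $O(\log n)$ depth [Col88, SV82].

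One pass builds the generating cliques. Given keys on the vertices, one pass also finds the minimum key in every $N[v]$, by taking minima first within each clique and then over the cliques containing $v$.

**Lemma 2.1.** *Let $W$ be a set of remaining vertices, and let $1/(8n)\le\eta\le1$. With high probability:*

1. *$O(\log n)$ passes find a maximal independent set (MIS) of the fill graph induced on $W$.*
2. *$O(\eta^{-2}\log n)$ simultaneous passes find, for all $v\in W$, estimates satisfying $\tilde d(v)\le|N(v)\cap W|\le(1+\eta/3)\,\tilde d(v)$.*

*Proof.* Luby's algorithm [Lub86] repeatedly assigns random priorities, selects the local minima, and discards their closed neighborhoods. It ends after $O(\log n)$ iterations with high probability, and each iteration takes $O(1)$ passes.

For the second claim, give the vertices of $W$ random keys. By [Coh97], the minimum keys in $N[v]\cap W$ under $O(\eta^{-2}\log n)$ independent assignments yield a $(1\pm\eta/20)$-approximation $D$ of $|N[v]\cap W|$ with high probability. Set $\tilde d(v)=0$ if $D<3/2$, and set $\tilde d(v)=(D-1)/(1+\eta/10)$ otherwise. ∎

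Every call uses fresh randomness, so its input may depend on all earlier calls. We assume from now on that every call succeeds.

### 2.3 Related Works

**Sequential Orderings.** Quotient graphs and mass elimination are surveyed in [GL89]. The $O(nm)$ bound of [CFF21] was recently obtained in linear space [SKF27]. Our approximation criterion and our use of sketches on the component graph come from [FMP+18].

**Parallel Orderings.** Liu [Liu85] introduced the elimination of independent sets of low-degree pivots. Chen, Gilbert, and Toledo [CGT99] studied a parallel column minimum degree code. Chang, Buluç, and Demmel [CBD25] parallelize the approximate minimum degree (AMD) heuristic using distance-two independent sets and a relaxed degree threshold, and measure the resulting speedups. Bornstein, Maggs, Miller, and Ravi [BMMR97] reduce the height of elimination orderings at a controlled cost in fill, without a greedy constraint.

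Our contraction procedure follows the pattern of Borůvka's algorithm and of tree contraction [MR85]. Tree contraction has also been used to eliminate vertices of degree at most two in parallel [BGK+11].

**Peeling Without Fill.** If no fill is added, then the minimum degree rule computes the degeneracy. Anderson and Mayr [AM84] showed that the degeneracy can be approximated within $2+\epsilon$ in NC, and that factors below two are P-hard. By contrast, Theorem 1.2 tracks the running maximum of the minimum degree within a factor of $1+\epsilon$, plus a constant. Fill makes this possible: one pivot of large degree guarantees a large degree for all of its neighbors.

## 3 Overview

A phase starts with minimum degree at least $\delta$ and raises it to $\tau\approx(1+\eta)\delta$.

### 3.1 Parking and Freezing

Eliminating a vertex of degree at least $\delta$ leaves each neighbor in a clique of size at least $\delta$. A neighbor whose degree falls to $\delta-1$ therefore has this clique as its entire closed neighborhood. If we park such vertices, then the minimum degree never falls below $\delta-1$. Pivots of degree close to $\delta$ stay legal everywhere in the graph.

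Eliminating a vertex of degree greater than $\tau$ creates a clique whose members all have degree at least $\tau$. We *freeze* them for the rest of the phase.

### 3.2 Contraction

Independent sets alone are too slow, since they remove one vertex of a clique at a time. We start with one MIS of low-degree vertices, after which every low-degree vertex lies in one of the newly created cliques. Each new clique then processes, in bulk, the low-degree vertices that lie in no other new clique. Afterwards, every low-degree vertex that is neither parked nor frozen lies in at least two new cliques. The next MIS therefore halves their number.

Bulk elimination could expose further low-degree vertices and start a long cascade. To prevent this, we proceed in chunks of about $\eta\delta$ vertices. A vertex whose degree approaches $\tau$ from above is eliminated between chunks, which freezes its neighborhood.

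### 3.3 Draining

Once the degree of one parked vertex becomes small, the greedy rule forces us to remove the other parked vertices of its clique as well. This can cost a neighbor almost $\tau$ in degree, and is the source of the factor two.

We process the endangered vertices in approximately increasing order of degree. For such a vertex $u$, we remove its parked neighbors until its degree lies roughly between $\tau$ and $2\tau$, and then eliminate $u$. No other endangered vertex started much lower than $u$ or lost more than $u$, so none falls below $\tau$. Every vertex that lost a neighbor is now frozen. Once all endangered vertices have degree $\Omega(\tau\log n)$, a random half of the cliques can safely lose their parked vertices.

## 4 Raising the Minimum Degree in Phases

Set $\eta=\epsilon/8$. For an integer $\delta\ge1$, define
$$\rho=\eta\delta,\qquad g=\lceil\rho\rceil,\qquad\tau=\delta+g.$$
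Then $\tau\le2\delta$ and $\tau+g\le3\delta$. Hence an estimate from Lemma 2.1 that is at most $\tau+g$ has additive error at most $\rho$.

The algorithm has two modes, which differ only in Section 6. We set $s=\tau-1$ in *whole-cell mode* and $s=1$ in *single-vertex mode*. The routine Phase($\delta$) runs Contract (Section 5) and then Drain (Section 6).

**Theorem 4.1.** *Suppose every remaining vertex has degree at least $\delta$. Then Phase($\delta$) uses $O(m\log^4 n\,\eta^{-3})$ work and $O(\log^4 n\,\eta^{-1})$ depth. With high probability, it produces a sequence of pivots with the following properties.*

1. *At the end, every remaining vertex has degree at least $\tau$.*
2. *Every pivot has degree at most $\max\{\delta+4\rho+3,\ \tau+2\rho+s\}$.*
3. *At all times, every vertex of degree less than $\delta$ is simplicial. In whole-cell mode, at each step either the minimum degree is at least $\delta-1$ or the pivot has minimum degree.*
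4. *The sequence splits into $O(\log^3 n\,\eta^{-1})$ consecutive batches, each containing at most $\tau$ vertices of any chain.*

We prove this at the end of Section 6.

### 4.1 Proofs of the Main Results

> **ParallelMinDegree**$(G,\epsilon)$
>
> 1. Eliminate the isolated vertices and set $\delta\leftarrow1$.
> 2. While vertices remain, run Phase($\delta$) and set $\delta\leftarrow\delta+\lceil\eta\delta\rceil$.

There are $O(\eta^{-1}\log n)$ phases, which gives the claimed work and depth.

If a phase has any pivot, then its first pivot has degree at least $\delta$, so $\tau\le2\Delta$. The values of $\tau$ grow by a factor of at least $1+\eta$ per phase. Their sum over the phases that have pivots is therefore $O(\Delta/\eta)$, and property 4 gives the height bound.

*Proof of Theorem 1.2.* Use single-vertex mode. Since $g<\rho+1$, every pivot has degree at most $(1+4\eta)\delta+3$. Property 3 gives $\delta\le\nu_i$. Also $\delta\le\mu_j$, where $j\le i$ is the first step of the phase. ∎

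*Proof of Theorem 1.1.* Use whole-cell mode, and then adjust the output as follows. Each connected component of $G$ stays connected in the fill graph, so only its last vertex ever becomes isolated. For each component with at least two vertices, move this last vertex to directly after the second-to-last one. This takes $O(1)$ passes and changes no pivot degree or chain.

Now an isolated vertex is eliminated whenever one exists. At every other step we have $\mu_i\ge1$, and the adjustment has not decreased the minimum degree. By property 3, either $d_i=\mu_i$ or $\delta\le\mu_i+1\le2\mu_i$. In the second case, property 2 gives
$$d_i\le\max\{\delta+4\rho+3,\ 2\delta+4\rho+1\}\le2\mu_i+3+4\eta\delta\le(2+\epsilon)\mu_i+3.\qquad∎$$

### 4.2 Cells and Parked Vertices

Let $H$ be the fill graph at the start of the phase. Initially, no vertex is marked. To *mark* a vertex $v$, we eliminate it if $\deg(v)\ge\delta$, and otherwise we *park* it. A parked vertex remains in the fill graph and counts toward degrees. Contract never eliminates a parked vertex, but Drain may. All marks are forgotten when the phase ends.

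A *cell* is a connected component of the subgraph of $H$ induced by the marked vertices. For a cell $x$, let $K(x)$ be the set of remaining vertices that belong to $x$ or are adjacent to $x$ in $H$. Thus $K(x)$ consists of the parked vertices of $x$ together with some unmarked vertices.

One pass finds all cells and all sets $K(x)$. It computes the components of $G$ induced by the marked vertices together with the vertices eliminated before the phase.

**Lemma 4.2.** *The following hold throughout a phase.*

1. *Each $K(x)$ is a clique, and $N[p]=K(x)$ for each parked vertex $p\in x$.*
2. *Marking $v$ merges it with the cells $x$ for which $v\in K(x)$, and changes no other cell or set $K(\cdot)$. The clique of the new cell is $N(v)$ if $v$ is eliminated, and $N[v]$ if $v$ is parked.*
3. *During Contract, $|K(x)|\ge\delta$ for every cell. Moreover, every degree is at least $\delta-1$, with equality only for simplicial vertices.*

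*Proof.* We use induction on the operations. Suppose that all sets $K(x)$ are cliques.

A path in $H$ from a parked vertex $p\in x$ with eliminated interior stays in $x$ until its last vertex. Hence $N[p]=K(x)$.

Such a path from an unmarked vertex $v$ is either an edge to another unmarked vertex, or it enters a cell $x$ with $v\in K(x)$ and ends in $K(x)$. So $N[v]$ is the union of $\{v\}$, the unmarked $H$-neighbors of $v$, and the sets $K(x)$ containing $v$. This is exactly the set of remaining vertices in or adjacent to the cell formed by marking $v$. Claim 2 follows.

During Contract, a vertex in no $K(x)$ still has its degree in $H$, which is at least $\delta$. A vertex $v\in K(x)$ has degree at least $|K(x)|-1\ge\delta-1$, and degree $\delta-1$ forces $N[v]=K(x)$. Whether $v$ is eliminated or parked, its new cell therefore has a clique of size at least $\delta$.

Drain parks no vertices, and eliminating a parked vertex just deletes it from its clique. So the sets $K(x)$ remain cliques there as well. ∎

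A cell $x$ is *full* if $|K(x)|>\tau$, and the vertices of $K(x)$ are then *frozen*. A remaining vertex is *open* if it is neither marked nor frozen. We mark only open vertices, and we never eliminate frozen ones. Consequently, full cells never change, and frozen vertices have degree at least $\tau$.

We use two consequences of Lemma 4.2 repeatedly.

- Marking an open vertex of degree greater than $\tau$ freezes all of its neighbors.
- The members of an independent set of open vertices lie in no common $K(x)$. Marking one does not freeze the others or change their neighborhoods. They can be marked simultaneously and listed in any order.

## 5 Contracting the Low-Degree Vertices

To *compute the candidates*, we estimate all degrees by Lemma 2.1 and take the open vertices with estimate at most $\tau+g$. Every open vertex of degree at most $\tau+g$ is a candidate, and every candidate has degree at most $\tau+g+\rho$.

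Each round of Contract designates some cells as *active*. Within the round, an active cell keeps its identity and its designation as it grows. An open vertex is *shared* if it lies in the cliques of at least two active cells. After the first step of a round we never mark a shared vertex, so active cells do not merge with each other during that round.

> **Contract**
>
> Repeat the following round.
>
> 1. *(Merge.)* Compute the candidates and mark an MIS of them. The active cells of this round are the non-full cells that contain a vertex of this MIS. If there are none, stop.
> 2. Compute the candidates again. The *pool* consists of those that lie in $K(x)$ for exactly one active cell $x$. The pool vertices in $K(x)$ form the *group* of $x$. Split each group into $k=\lceil\tau/g\rceil$ possibly empty *chunks* of size at most $g$. A vertex leaves the pool when it becomes marked, frozen, or shared.
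> 3. For $i=1,\dots,k$:
>    - (a) Run Grow($i$).
>    - (b) *(Seal.)* Compute the candidates. Mark an MIS of those that are neither shared nor in the pool.

The split in step 2 is possible because $|K(x)|\le\tau$ for each active cell at that time. The routine Grow($i$) marks only pool vertices from the $i$-th chunks, and it has the following guarantee.

**Lemma 5.1.** *Grow($i$) takes $O(\log^2 n)$ passes. With high probability, it ends with no vertex of an $i$-th chunk in the pool.*

We first analyze Contract assuming this lemma.

### 5.1 Halving the Number of Active Cells

**Lemma 5.2.** *After step 2 and after every Seal, each open vertex that is neither shared nor in the pool has degree greater than $\tau+g$.*

*Proof.* Let $v$ be open with degree at most $\tau+g$ after Merge. Suppose $v$ had no neighbor in the MIS. Then its degree was unchanged by Merge, so it was a candidate, contradicting maximality. Thus $v$ lies in the clique of a cell containing an MIS vertex. This cell is not full because $v$ is open, so it is active. Since $v$ is a candidate in step 2, it is shared or it enters the pool.

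Assume that the claim holds before Grow($i$). Let $v$ be open, unshared, and outside the pool after Grow($i$). It had these properties before Grow($i$) too, so its degree exceeded $\tau+g$.

Eliminating a neighbor of $v$ from the group of $x$ puts $v$ in $K(x)$. Since $v$ is not shared, all of its eliminated neighbors came from a single chunk. It has lost at most $g$ neighbors, so its degree still exceeds $\tau$.

Every vertex marked by Seal therefore freezes its neighbors. A vertex that is still open, unshared, and outside the pool has no neighbor in this MIS. By maximality it was not a candidate, and its degree is unchanged. ∎

**Lemma 5.3.** *Contract stops after $O(\log n)$ rounds. When it stops, every open vertex has degree greater than $\tau+g$.*

*Proof.* At the end of a round the pool is empty. By Lemma 5.2, every open vertex of degree at most $\tau$ is shared.

In the next Merge, a vertex of degree greater than $\tau$ creates a full cell. Each new active cell therefore comes from a vertex that lies in the cliques of two old active cells. Distinct MIS vertices lie in no common clique, so the number of active cells at least halves.

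When there are no active cells, the first paragraph of the proof of Lemma 5.2 shows that no open vertex has degree at most $\tau+g$. ∎

**Lemma 5.4.** *Every pivot in Contract has degree at most $\delta+4\rho+3$.*

*Proof.* Pivots in Merge and Seal are candidates, so their degree is at most $\tau+g+\rho$.

Let $v$ be in the group of $x$. In step 2 we have $|K(x)|\ge\delta$, and hence
$$|N[v]\setminus K(x)|\le\tau+g+\rho+1-\delta=2g+\rho+1.$$
While $v$ stays in the pool, its only newly marked neighbors come from its own group. Indeed, a neighbor marked by Seal would freeze it, and a neighbor marked in another group would make it shared or frozen.

Marking a vertex of its own group adds only vertices of the new $K(x)$ to $N[v]$. So $N[v]\setminus K(x)$ cannot grow. When $v$ is marked, $x$ is not full, and thus
$$\deg(v)\le\tau+2g+\rho=\delta+3g+\rho\le\delta+4\rho+3.\qquad∎$$

### 5.2 Growing All Active Cells at Once

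Let $U$ be the set of vertices in the $i$-th chunks that are currently in the pool. Let $\Gamma$ be the graph on $U$ whose edges are the fill edges between different groups. Below, $C$ is a sufficiently large constant.

> **Trial**$(p)$
>
> 1. Sample each vertex of $U$ independently with probability $p$. A sampled vertex is *selected* if none of its $\Gamma$-neighbors is sampled.
> 2. For each active cell, mark the selected vertices of its group in increasing order of index, stopping if the cell becomes full.
>
> **Grow**$(i)$
>
> 1. For $D=2^{\lceil\log_2 n\rceil},\dots,4,2,1$, run Trial$(1/(8D))$ a total of $\lceil C\log n\rceil$ times.
> 2. Run Trial$(1)$.

Selected vertices in different groups are nonadjacent. They remain so during the trial, because a new edge between them would require a selected common neighbor. Different cells therefore do not affect one another's selected vertices, and we may list their pivots one cell at a time.

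Marking a vertex of $U$ removes all of its $\Gamma$-neighbors from the pool, since they enter a second active clique. Similarly, if an elimination in the group of $x$ joins two pool vertices from different groups, then the one outside the group of $x$ leaves the pool. Hence $\Gamma$ only loses vertices and never gains edges.

**Lemma 5.5.** *A trial can be carried out in $O(1)$ passes.*

*Proof.* A sampled vertex is selected exactly when each generating clique containing it has sampled vertices from only one group. This can be checked in one pass.

Let $v_1,\dots,v_r$ be the selected vertices in the group of $x$. Using the sets at the start of the trial, define
$$A_0=K(x),\qquad A_j=N[v_1]\cup\dots\cup N[v_j],\qquad c_j=|A_j|-|A_{j-1}|.$$
Note that $A_0\subseteq A_1$.

A generating clique contains selected vertices from at most one group. Label each clique that contains one by its cell $x$ and the first index $j$ for which it contains $v_j$. Copy this label to each member $w$ of the clique. Sorting these $O(m)$ records gives the smallest $j$ for every pair $(x,w)$, and hence all the numbers $c_j$.

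Let $k_j$ be the size of the clique of the cell after $v_1,\dots,v_j$ are marked, with $k_0=|A_0|$. At its turn, $v_j$ has degree $k_{j-1}+c_j-1$. By Lemma 4.2,
$$k_j=\max\{\delta,\ k_{j-1}+c_j-1\}.$$
Maps of the form $z\mapsto\max\{a,z+b\}$ are closed under composition. One prefix computation therefore finds all $k_j$. These values determine which vertices are parked and where the cell first becomes full. ∎

The remaining analysis resembles that of Luby's algorithm. The difference is that a selected vertex may stay unmarked because its cell fills up first. That outcome also makes progress, since it freezes the whole group.

*Proof of Lemma 5.1.* The cost follows from Lemma 5.5.

Suppose $\Gamma$ has maximum degree at most $D$, and let $p=1/(8D)$. Fix a vertex $v$ of $\Gamma$-degree $d>D/2$. Let $d'$ be its $\Gamma$-degree after one trial, with $d'=0$ if it leaves the pool. We claim that
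$$\mathbb E[d']\le\tfrac{95}{96}\,d.$$

Call a group *fragile* if its cell becomes full in this trial with probability at least $1/4$. If at least $d/2$ of the $\Gamma$-neighbors of $v$ are in fragile groups, then $\mathbb E[d']\le7d/8$.

Otherwise, consider a $\Gamma$-neighbor $u$ of $v$ in a non-fragile group, with cell $x$. Let $F_u$ be the event that $x$ would become full if $u$ were not sampled, with all other coins unchanged. This event is independent of the coin of $u$. Hence $(1-p)\Pr[F_u]\le1/4$, which gives $\Pr[F_u]\le2/7$.

Let $E_u$ be the event that

- $u$ is sampled,
- no other vertex of $N_\Gamma(u)\cup N_\Gamma(v)$ is sampled, and
- $F_u$ does not occur.

Then
$$\Pr[E_u]\ge p\,(1-2Dp-2/7)\ge p/3.$$
The coin of $u$ does not affect which other vertices of its group are selected, because $\Gamma$ has no edges inside a group. On $E_u$, the selected vertices preceding $u$ therefore do not fill $x$. So $u$ is marked and $v$ leaves the pool.

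The events $E_u$ are disjoint, and there are more than $D/4$ choices of $u$. Thus $v$ leaves the pool with probability at least $(D/4)(p/3)=1/96$. This proves the claim.

Let $Y$ be the $\Gamma$-degree of $v$ if this exceeds $D/2$, and zero otherwise. Since $\Gamma$-degrees never increase, each trial multiplies $\mathbb E[Y]$ by at most $95/96$. By Markov's inequality and a union bound, $O(\log n)$ trials reduce the maximum degree to at most $D/2$ with high probability.

After the trials with $D=1$, the graph $\Gamma$ has no edges. Trial$(1)$ then selects all of $U$, and each vertex of $U$ is marked or frozen. ∎

## 6 Draining the Parked Vertices

For an open vertex $v$, let $b(v)$ be its number of unmarked neighbors. Let $\ell(v)$ be the total number of parked vertices in the cells $x$ with $v\in K(x)$. By Lemma 4.2,
$$\deg(v)=b(v)+\ell(v).$$
Each of these cells is non-full and has $v$ in its clique, so it contains at most $\tau-1$ parked vertices.

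Drain performs two kinds of operations. It eliminates parked vertices, which creates no fill. It also marks vertices that, as we will show, have degree greater than $\tau$, which freezes their neighbors. Therefore $b(v)$ is constant for as long as $v$ is open.

At the start of Drain, we apply Lemma 2.1 to the set of unmarked vertices and obtain estimates $\tilde b(v)$. An open vertex is *endangered* if $\tilde b(v)\le\tau$. All other open vertices have degree greater than $\tau$ throughout. For an endangered vertex, define its *weight* by $w(v)=\tilde b(v)+\ell(v)$, so that
$$w(v)\le\deg(v)\le w(v)+\rho.$$
By Lemma 5.3, every weight initially exceeds $\tau+g-\rho\ge\tau$.

A *unit* is the set of all parked vertices of one cell in whole-cell mode, and one parked vertex in single-vertex mode. A unit adjacent to an open vertex has at most $s$ vertices. Let $J=\lceil C\tau\log n/\rho\rceil=O(\eta^{-1}\log n)$.

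> **Drain**
>
> Repeat $\lceil C\log n\rceil$ times:
>
> 1. *(Sweep.)* For $j=1,\dots,J$, find an MIS $I$ of the endangered vertices of weight at most $\tau+j\rho$. For each $u\in I$ in turn:
>    - (a) While $w(u)>\tau+\rho+s$, eliminate a unit from a cell $x$ with $u\in K(x)$.
>    - (b) Mark $u$.
> 2. *(Thin.)* Choose each non-full cell independently with probability $1/2$. Eliminate the parked vertices of the chosen cells, one cell at a time.

A unit is always available in step (a), because $w(u)>\tau$ implies $\ell(u)>0$.

Distinct members of $I$ lie in no common $K(x)$, so they use disjoint sets of cells and do not affect each other. Prefix sums determine where each loop in step (a) stops. An iteration of Sweep therefore takes one MIS computation and $O(1)$ further passes.

**Lemma 6.1.** *Suppose all weights exceed $\tau$ at the start of a Sweep. Then they exceed $\tau$ throughout it, and every vertex marked in it has degree in $(\tau,\ \tau+2\rho+s]$. After iteration $j$, all weights exceed $\tau+j\rho$.*

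*Proof.* We use induction on $j$, and within an iteration on the members of $I$. We maintain that, between turns, every endangered vertex has the weight it had at the start of the iteration.

At the start of the turn of $u$, every endangered vertex $v$ satisfies
$$w(v)>\tau+(j-1)\rho\ge w(u)-\rho.$$
Each parked vertex eliminated during this turn lowers $w(u)$ by exactly one and lowers $w(v)$ by at most one. So $w(v)>w(u)-\rho$ persists.

A unit is removed only when $w(u)>\tau+\rho+s$. Hence $w(u)>\tau+\rho$ during and after its removal, and all weights stay above $\tau$.

When $u$ is marked, we have $\tau<w(u)\le\tau+\rho+s$, which gives the stated range for its degree. Thus $u$ is eliminated and its neighbors are frozen. Any vertex whose weight changed in this turn lay in a clique $K(x)$ together with $u$, so it is now frozen. This restores the invariant.

Finally, by maximality of $I$, every endangered vertex of weight at most $\tau+j\rho$ has been marked or frozen. ∎

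**Lemma 6.2.** *With high probability, every open vertex has degree greater than $\tau$ throughout Drain, and every vertex that is parked at the end is frozen.*

*Proof.* After a Sweep, Lemma 6.1 gives
$$\ell(v)>J\rho\ge C\tau\log n$$
for each endangered vertex $v$. Its value of $\ell(v)$ after Thin is a sum of independent random variables in $[0,\tau]$ with mean at least $(C/2)\,\tau\log n$. By a Chernoff bound, this sum exceeds $\tau$ with high probability. Weights only decrease during Thin, so they exceed $\tau$ throughout it, and the hypothesis of Lemma 6.1 holds for the next Sweep.

Drain creates only full cells. A cell that is non-full at the end has therefore been exposed to every Thin. For any one cell, the probability of surviving all of them with a parked vertex is at most $2^{-C\log n}$. A union bound completes the proof. ∎

*Proof of Theorem 4.1.* By Lemma 6.2, every remaining vertex ends either open with degree greater than $\tau$ or frozen. This gives property 1.

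Property 2 follows from Lemmas 5.4 and 6.1, together with the fact that a parked vertex in a non-full cell has degree less than $\tau$.

For property 3, Lemma 4.2 covers Contract. During Drain, only parked vertices can have degree less than $\tau$, and these are simplicial. In whole-cell mode, at most one cell is partly drained at any time, and all of its parked vertices have the same degree as the current pivot. Every other cell with parked vertices still has a clique of size at least $\delta$. So either all degrees are at least $\delta-1$, or the pivot has minimum degree.

For property 4, let each Merge, Seal, trial, Sweep iteration, and Thin be one batch. There are $O(\log^3 n\,\eta^{-1})$ batches. We bound the part of a chain in each kind.

- In Merge or Seal, the pivots are independent, so a chain contains at most one.
- In a trial, a chain stays within one chunk.
- In Thin, a chain stays among the parked vertices of one non-full cell.
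- In a Sweep iteration, a chain contains parked vertices of one cell, followed by at most one vertex of $I$. It cannot continue within the batch, because the neighbors of that vertex are frozen.

Each case gives at most $\tau$ vertices.

Finally, a phase uses $O(\log^3 n\,\eta^{-1})$ consecutive passes for independent sets and trials. It also estimates degrees $O(\eta^{-1}\log n)$ times, each time with $O(\eta^{-2}\log n)$ simultaneous passes. The work and depth bounds follow. ∎

## 7 Hardness for Smaller Approximation Factors

We first show that a small factor can force a tall elimination tree, however the ordering is computed.

*Proof of Theorem 1.3(1).* Fix an integer $t>A/(3/2-c)$. Take a path of blocks, each a clique on $t$ vertices, and join consecutive blocks completely.

Suppose that at least four blocks remain, and that all pivots so far came from an end block. Such pivots are simplicial, so there is no fill. The minimum degree $\mu$ is at least $t$.

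If an end block has $a\le t$ remaining vertices, then these have degree $a+t-1\ge\mu$. The vertices in the adjacent block have degree
$$a+2t-1\ge\tfrac32(a+t-1)\ge\tfrac32\mu.$$
All other interior vertices have degree $3t-1\ge\frac32(2t-1)\ge\frac32\mu$. Since $\frac32\mu>c\mu+A$, the next pivot must again come from an end block.

This continues until at most $3t$ vertices remain, so the width is less than $3t$. The pivots taken from either end form a chain, and so the height is at least $(n-3t)/2$.

For $A=0$ and $c<2$, take $t=1$. The end vertices have degree one and the interior vertices have degree two, so the same conclusion holds. ∎

For the second part, we reduce from computing the lexicographically first maximal independent set, which is P-complete [Coo85].

*Proof of Theorem 1.3(2).* Let $F$ be a graph on $\{1,\dots,k\}$ with $k\ge2$. Add a clique $Z$ containing disjoint subsets $Z_1,\dots,Z_k$ with $|Z_i|=2k(k+i)$, and join vertex $i$ to all of $Z_i$. Pad $Z$ until the total number $n$ of vertices satisfies $n^\gamma\ge5k$. For fixed $\gamma$, this graph can be constructed in logarithmic space.

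Suppose the pivots so far are the first few members of the lexicographically first MIS of $F$. Call a remaining vertex of $F$ *blocked* if it has an eliminated neighbor in $F$. The degrees are as follows.

- An unblocked vertex $i$ has degree between $2k(k+i)$ and $2k(k+i)+k-1$.
- A blocked vertex is adjacent to two of the sets $Z_j$, so its degree is at least $2k(2k+3)$.
- A vertex of $Z$ has degree at least $2k(2k+3)-1$.

If an unblocked vertex remains, then the first one has degree at most $5k^2$, and every other vertex exceeds this degree by more than $k$. Since $n^{-\gamma}\cdot5k^2\le k$, it is the only legal pivot. It is also the next member of the lexicographically first MIS.

Once no unblocked vertex remains, the next pivot is blocked or lies in $Z$. The lexicographically first MIS is therefore the longest prefix of the ordering that is an independent set of $F$. ∎
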